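# A Short Convergence Proof for the Fixed-Point Operator in Variational Latent Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference in Latent Gaussian Models (LGM) requires optimizing a covariance matrix, and a fixed-point (FP) update is an efficient way to do so. Sheth & Khardon (2016) proved that under one monotonicity condition the update converges to the optimum or to a cycle of size two, and that under the opposite condition it converges to the optimum. We give a shorter, self-contained proof. The first case needs a single monotone sequence. The second needs neither a limit nor concavity of the objective, because the heat equation shows that the operator is constant. Separately from the proof, we obtain a geometric rate when the second condition holds only locally, and show by example that the first case fails for arbitrary initializations.

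## 1 INTRODUCTION

Latent Gaussian Models (LGM) combine a Gaussian prior with a factorized likelihood that need not be Gaussian. We consider the extended form of Sheth & Khardon (2016), with $w\in R^d$, $f\in R^n$, positive definite $\Sigma$, and

$$w\sim\mathcal N(\mu,\Sigma),\qquad f_i|w\sim\mathcal N(a_i+d_i^Tw,\;c_i),\qquad p(\text{data}|f)=\prod_i\phi_i(f_i). \tag{1}$$

Generalized linear models (GLM) and Gaussian processes (GP) have $c_i=0$. In the sparse GP (Titsias, 2009), $c_i\ge0$ is the variance left after conditioning on the inducing variables. The variational method approximates the posterior of $w$ by $\mathcal N(\boldsymbol m,V)$, chosen to maximize the variational lower bound (VLB) on the log marginal likelihood.

The structure of the optimal $V$ was described by Opper & Archambeau (2009), and Challis & Barber (2013) proved that log-concave potentials make the VLB concave in the Cholesky factor of $V$. Honkela et al. (2010) and Sheth et al. (2015) turned the stationarity equation into a fixed-point (FP) update $V\leftarrow T(V)$. Sheth & Khardon (2016) proved the convergence theorem that is our subject, by combining monotonicity with the result of Challis & Barber. Arridge et al. (2018) study the same iteration in the special case of Poisson data. More recent guarantees for natural gradient methods (Kumar et al., 2025; Lai & Chen, 2026) concern different updates with controlled step sizes. To our knowledge, the original proof is the simplest available for the full theorem.

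Our contribution has three parts. The main one is a short proof of that theorem, whose new idea is to examine the weights in the update as functions of the *mean*, although the iteration changes only the variance. The second is a convergence rate under a local form of one of the conditions. The third is an example showing that the initialization used in the original proof cannot be left arbitrary. The proof of the theorem does not depend on the last two.

## 2 FIXED POINT UPDATES

We first recall the update of Sheth & Khardon (2016). For $m\in R$ and $v>0$ define

$$\ell_i(m,v)=\int\mathcal N(f|m,v)\log\phi_i(f)\,df,\qquad \gamma_i(m,v)=-2\frac{\partial \ell_i}{\partial v}(m,v). \tag{2}$$

The integrals are assumed finite for all $(m,v)$, which is needed to state the conditions below.

The vector $\boldsymbol m$ is fixed throughout, and $V$ ranges over positive definite matrices. The variational marginal of $f_i$ has mean $m_i=a_i+d_i^T\boldsymbol m$ and variance $v_i(V)=c_i+d_i^TVd_i$. Sites with $d_i=0$ contribute a constant and are omitted, so $v_i(V)>0$. Up to an additive constant,

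$$\text{VLB}(V)=\sum_i\ell_i(m_i,v_i(V))+\tfrac12\log\det V-\tfrac12\operatorname{tr}(\Sigma^{-1}V). \tag{3}$$

As in the original statement, $V^*$ denotes the optimizer of (3) (see also Remark 1). The FP update is $V_{k+1}=T(V_k)$, where

$$T(V)=\Big(\Sigma^{-1}+\sum_i\gamma_i(m_i,v_i(V))\,d_id_i^T\Big)^{-1}. \tag{4}$$

We write $A\preceq B$ if $B-A$ is positive semi-definite, and use two textbook facts about this order. Inversion reverses it on positive definite matrices. A decreasing sequence that is bounded below converges, since each of its quadratic forms does.

## 3 ANALYSIS

Two identities follow by differentiation. The second is the heat equation, known in this setting as Price's identity (Price, 1958; Opper & Archambeau, 2009).

**Proposition 1** *(1) $T(V^*)=V^*$. (2) The functions $\ell_i$ and $\gamma_i$ are smooth, and both satisfy*

$$\frac{\partial^2 g}{\partial m^2}=2\frac{\partial g}{\partial v}. \tag{5}$$

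**Proof:** Locally in $(m,v)$, each derivative of $\mathcal N(f|m,v)$ is bounded by a multiple of one wider Gaussian density. We may therefore differentiate (2) under the integral any number of times. The density satisfies (5), hence so do $\ell_i$ and $\gamma_i$. The gradient of (3) is $\frac12(V^{-1}-\Sigma^{-1}-\sum_i\gamma_id_id_i^T)$, and its vanishing at $V^*$ says that $T(V^*)=V^*$. ■

The hypotheses are those of Sheth & Khardon (2016), imposed on every site.

**Condition 1:** $\gamma_i(m,v)\ge0$ for every $m$ and $v$.

**Condition 2a:** $\gamma_i(m,\cdot)$ is non-decreasing for every $m$.

**Condition 2b:** $\gamma_i(m,\cdot)$ is non-increasing for every $m$.

Their proof treats the iteration started at $V_0=\Sigma$ in both cases. The following statement includes that initialization.

**Theorem 1** *(1) Under Conditions 1 and 2a, the iterates from any $V_0\succeq\Sigma$ converge either to $V^*$ or to a cycle of size two, $A=T(B)$, $B=T(A)$, with $A\preceq V^*\preceq B$. (2) Under Conditions 1 and 2b, the iterates from any $V_0$ converge to $V^*$, and in fact $V_k=V^*$ for all $k\ge1$.*

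**Proof:** (1) By Condition 1, $T$ is a continuous map on positive definite matrices with $T(V)\preceq\Sigma\preceq V_0$. In particular $V^*\preceq V_0$ and $V_2\preceq V_0$. By Condition 2a, increasing $V$ can only increase the matrix inverted in (4), so $T$ reverses the order and $T^2$ preserves it. Applying $T^{2k}$ to the two inequalities gives

$$V^*\preceq V_{2k},\qquad V_{2k+2}\preceq V_{2k}.$$

Thus $V_{2k}$ converges to some $B\succeq V^*$. Put $A=T(B)$, so that $A\preceq T(V^*)=V^*$. By continuity, $V_{2k+1}\to A$ and $T(A)=B$. Either $A=B=V^*$, or $A$ and $B$ form a cycle of size two.

(2) By (5) and Condition 2b,

$$\frac{\partial^2\gamma_i}{\partial m^2}=2\frac{\partial\gamma_i}{\partial v}\le0 .$$

So $\gamma_i(\cdot,v)$ is concave on the whole real line, and it is non-negative by Condition 1. Such a function is constant, since it lies below its tangents and a tangent with nonzero slope takes negative values. The same equation now gives $\partial\gamma_i/\partial v=0$. Hence $T$ is constant, and $T(V)=T(V^*)=V^*$ for every $V$. ■

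**Remark 1** *The existence and uniqueness of $V^*$, which the original statement presupposes, follow from the conditions.* In both cases $\gamma_i(m_i,\cdot)$ is non-negative and non-decreasing (in case (2) it was shown to be constant without using $V^*$). So $\ell_i(m_i,\cdot)$ is concave, and its tangent at $v=1$ bounds it above by $\ell_i(m_i,1)+\frac12\gamma_i(m_i,1)$. The rest of (3) is strictly concave and tends to $-\infty$ as an eigenvalue of $V$ tends to $0$ or $\infty$.

### 3.1 Applicability of the Conditions

The proof shows that Conditions 1 and 2b together force $\gamma_i$ to be constant, as it is for a Gaussian likelihood. However, Sheth & Khardon (2016) also discuss runs in which monotonicity holds only in the region visited by the iterates, and this local situation is not degenerate. For example, the Laplace potential $\log\phi(f)=-|f-y|$ has $\gamma(m,v)=2\mathcal N(y|m,v)$, which decreases in $v$ for $v\ge(y-m)^2$.

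The next proposition covers such runs and adds a rate. Its first step is a scalar form of the concavity argument of Challis & Barber (2013). Its second is a contraction estimate in the metric of Thompson (1963).

**Proposition 2** *Assume Condition 1, and suppose that each $\gamma_i(m_i,\cdot)$ is non-increasing on an interval containing $v_i(V^*)$ and all $v_i(V_k)$. Choose $t\ge1$ with $t^{-1}V^*\preceq V_0\preceq tV^*$. Then for all $k$,*

$$t^{-1/2^k}\,V^*\preceq V_k\preceq t^{1/2^k}\,V^*.$$

**Proof:** By (5), $\partial^2\ell_i/\partial m^2=-\gamma_i\le0$. Hence, for $\epsilon>0$ and standard normal $Z$, the function

$$\ell_i(m,s^2+\epsilon)=E[\ell_i(m+sZ,\epsilon)]$$

is concave in $s$. Letting $\epsilon\to0$ shows that $\ell_i(m,s^2)$ is concave for $s>0$. Its derivative is $-s\gamma_i(m,s^2)$, so $\sqrt v\,\gamma_i(m,v)$ is non-decreasing in $v$.

Let $v=v_i(V_0)$, $v^*=v_i(V^*)$ and $\gamma_i^*=\gamma_i(m_i,v^*)$. Since $c_i\ge0$, we have $t^{-1}\le v/v^*\le t$. The two monotonicity properties place $\gamma_i(m_i,v)$ between $\gamma_i^*$ and $\sqrt{v^*/v}\,\gamma_i^*$, and therefore in $[t^{-1/2}\gamma_i^*,\,t^{1/2}\gamma_i^*]$. Substituting in (4) and using $T(V^*)=V^*$ gives $t^{-1/2}V^*\preceq V_1\preceq t^{1/2}V^*$. The claim follows by induction. ■

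### 3.2 Discussion: Relation to the Original Proof

In part (1), the bound $T(V)\preceq\Sigma$ and the order reversal are due to Sheth & Khardon (2016). Arguments of this kind are also standard for nonlinear matrix equations (El-Sayed & Ran, 2002). The original proof builds an interleaved chain of all the iterates, transfers it to $2n$ scalar sequences, and transfers their limits back to matrices. Our change here is one of economy: we take a single limit, and continuity supplies the rest.

In part (2) the argument is different. The original proof builds another monotone chain, whose limit is a fixed point. The substantial step is to show that this fixed point is $V^*$. That is done by converting stationarity in $V$ to stationarity in the Cholesky factor and invoking the concavity theorem of Challis & Barber (2013). Since that theorem assumes log-concave potentials, one must also deduce log-concavity from Condition 1.

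Our proof needs none of these steps: the chain, the change of parameters, the concavity theorem and the passage to log-concavity are all replaced by one use of (5). It also gives a stronger conclusion, namely convergence in one step from every initialization.

## 4 AN EXAMPLE

The original statement of Theorem 1 does not name $V_0$, so one may ask whether part (1) holds for every initialization. It does not, even for the exponential likelihood, which is one of the examples of Sheth & Khardon (2016).

**Proposition 3** *There is a GLM with $d=3$ and $n=6$ satisfying Conditions 1 and 2a, and a positive definite $V_0$, for which the iterates converge neither to a point nor to a cycle of size two.*

**Proof:** Take $\phi_i(f)=e^fe^{-ye^f}$ with $y=e^{-20}$. Then $\gamma_i(m,v)=e^{m+v/2-20}$ satisfies both conditions. Let $\Sigma=20I$, $\boldsymbol m=0$ and $a_i=c_i=0$. Let the $d_i$ be the six vectors $2\mathbf e_j\pm \mathbf e_{j+1}$, where $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is the standard basis and indices are taken modulo 3.

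For $V=\operatorname{diag}(x_1,x_2,x_3)$, the two vectors in each pair have equal weights, so their off-diagonal contributions cancel. Thus $T(V)=\operatorname{diag}(x_1',x_2',x_3')$, where

$$\frac1{x_j'}=\frac1{20}+8g_j+2g_{j-1},\qquad g_j=\exp\Big(2x_j+\frac{x_{j+1}}2-20\Big).$$

Let $R_j$ be the set of diagonal matrices with $x_j\in[10,20]$ and the other two diagonal entries in $(0,1]$. On $R_1$ we have $g_1\ge1$ and $g_2,g_3\le e^{-8}<1/200$. Therefore

$$x_1'\le\tfrac18,\qquad x_2'\le\tfrac12,\qquad 10\le x_3'\le20.$$

So $T(R_1)\subseteq R_3$, and by cyclic symmetry $T(R_j)\subseteq R_{j-1}$ for each $j$. From $V_0=\operatorname{diag}(20,1,1)$, the even iterates visit each of the three sets infinitely often. The sets are at positive distance from one another, so $V_{2k}$ does not converge. ■

The same behavior can occur from the common initialization $V_0=I$. Replacing $w$ by $L^{-1}w$, with $L=\operatorname{diag}(\sqrt{20},1,1)$, gives a GLM with the same potentials whose iterates are $L^{-1}V_kL^{-1}$.

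## 5 CONCLUSIONS

The convergence theorem for the FP update follows from one decreasing sequence of matrices and the fact that a non-negative concave function on the line is constant. Under Condition 1, the global form of Condition 2b gives convergence in one step, and its local form gives a geometric rate. Under Condition 2a, some restriction on the initialization is necessary.

Our analysis, like the original one, keeps $\boldsymbol m$ fixed. A natural next question is whether equally simple arguments apply when updates of $\boldsymbol m$ and $V$ are interleaved.
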